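\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathfrak{O}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ssys}[1]{\mathrm{ss}(#1)}
\newcommand{\qo}[1]{\mathrm{qo}(#1)}
\newcommand{\otp}{\mathrm{otp}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\pow}{\mathrel{\preceq^\forall_\exists}}
\newcommand{\Singl}{\mathit{Singl}}
\newcommand{\wqo}{\textnormal{\textsc{wqo}}}
\newcommand{\bqo}{\textnormal{\textsc{bqo}}}
\newcommand{\fess}{\textnormal{\textsc{fess}}}
\newcommand{\wsts}{\textnormal{\textsc{wsts}}}

\title[Continuous deformations of well quasi-orderings]{The set systems that are continuous deformations of well quasi-orderings}
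\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The upper-closed sets of a well quasi-ordering (WQO) form a set system of finite elasticity, and finite elasticity survives continuous monotone maps. We find the exact converse, in every cardinality. A set system is contained in a continuous monotone image of the upper-closed sets of a WQO if and only if it has finite elasticity and its associated quasi-ordering is a countable union of WQOs. Over a countable universe, finite elasticity alone suffices.

Three characterizations follow. A lattice order-embeds into the powerset ordering of a WQO exactly when it is well-founded and is a countable union of WQOs. This is a converse to a theorem of Abraham, Bonnet and Kubi\'s. A space has a well quasi-ordered network exactly when it is Noetherian and has a subbase that is a countable union of WQOs. A language is accepted by a nondeterministic well-structured transition system exactly when the residuals of its complement have finite elasticity. In particular, Noetherian state spaces accept no more languages than WQOs do.
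\end{abstract}

\maketitle

\section{Introduction}

A \emph{set system} over a set $T$ is a family $\cL\subseteq P(T)$. It has \emph{finite elasticity}, and is called an \fess, if there are no infinite sequences $t_j\in T$ and $L_j\in\cL$ such that
\begin{equation}\label{eq:elastic}
\{t_0,\dots,t_{j-1}\}\subseteq L_j\quad\text{and}\quad t_j\notin L_j\qquad(j<\omega).
\end{equation}
The notion arose as a sufficient condition for learning languages from positive data~\cite{Wright,MSW}. A quasi-ordering is a \emph{well quasi-ordering} (\wqo) if every infinite sequence $(x_i)_i$ in it has $x_i\le x_j$ for some $i<j$~\cite{Higman}. Akama~\cite{Akama1,Akama2} set up the following dictionary between the two notions.

\medskip
(i) A quasi-ordering $X$ gives the set system $\ssys{X}$ of its upper-closed subsets. This is an \fess\ exactly when $X$ is a \wqo. Every \fess\ has an ordinal order type $\dim\cL$, and $\dim\ssys{X}$ is the maximal order type $\otp(X)$.

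\medskip
(ii) A set system $\cL$ over $T$ gives the quasi-ordering $\qo{\cL}=(T,\preceq_\cL)$, where $s\preceq_\cL t$ means that every member of $\cL$ containing $s$ contains $t$. It need not be a \wqo\ when $\cL$ is an \fess. For the \fess\ $\Singl(T)$ of all singletons, it is the equality relation.

\medskip
(iii) A \emph{deformation} is a map $\op:P(X)\to P(T)$ that preserves inclusion. It is \emph{continuous} if it is so for the product topologies of $\{0,1\}^X$ and $\{0,1\}^T$.

\begin{proposition}[\cite{Akama1}]\label{prop:akama}
The image of an \fess\ under a continuous deformation is an \fess.
\end{proposition}

For better quasi-orderings (\bqo s) the dictionary is exact. By \cite[Theorem~2]{Akama2} and the inclusion $\cL\subseteq\ssys{\qo{\cL}}$, a set system $\cL$ lies in a deformation of $\ssys{X}$ for some \bqo\ $X$ if and only if $\qo{\cL}$ is a \bqo. For \wqo s, Proposition~\ref{prop:akama} gives just one direction. It leaves open whether finite elasticity merely resembles well quasi-orderedness, or is always caused by an underlying \wqo. We settle this question.

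Call a quasi-ordering a \emph{$\sigma$-\wqo} if it is the union of countably many subsets, each of which is a \wqo\ in the induced ordering.

\begin{theorem}\label{thm:main}
For a set system $\cL$ over a set $T$ of any cardinality, the following are equivalent.
\begin{enumerate}
\item There are a \wqo\ $X$ and a continuous deformation $\op:P(X)\to P(T)$ such that $\cL\subseteq\op[\ssys{X}]$.
\item $\cL$ is an \fess\ and $\qo{\cL}$ is a $\sigma$-\wqo.
\item There are sets $T_0\subseteq T_1\subseteq\cdots$ with union $T$ such that
\[
\{T_k\setminus L\;;\;k<\omega,\ L\in\cL\}
\]
is a \wqo\ under inclusion.
\item There is a family $\cS\subseteq P(T)$, which is a \wqo\ under inclusion, such that $T\setminus L$ is a union of members of $\cS$ for every $L\in\cL$.
\end{enumerate}
\end{theorem}

Thus finite elasticity allows countably many unrelated \wqo s to be replaced by a single one. Every \fess\ over a countable set, and so every \fess\ of formal languages, comes from a \wqo. The \fess\ $\Singl(\omega_1)$ does not. We draw consequences in three subjects.

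\medskip
\emph{Powerset orderings.} Rado~\cite{Rado} showed that the powerset ordering of a \wqo\ can have an infinite antichain; see also \cite{Jancar}. Abraham, Bonnet and Kubi\'s \cite[Theorem~2.5]{ABK} limited how bad it can be. The free distributive lattice over a \wqo, which contains the powerset ordering, is well-founded and is a $\sigma$-\wqo. We prove that every lattice with these two properties order-embeds into the powerset ordering of a \wqo. More generally, we determine all quasi-orderings that so embed (Theorem~\ref{thm:powerset}).

\medskip
\emph{Noetherian spaces.} Goubault-Larrecq~\cite{GL07,GL10} proposed Noetherian spaces as a topological generalization of \wqo s. Theorem~\ref{thm:space} determines which of them have a well quasi-ordered network. It also shows that every second countable Noetherian $T_0$ space is a subspace of the ideal completion~\cite{FGL} of a \wqo.

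\medskip
\emph{Infinite-state systems.} One aim stated in \cite{Akama2} is to apply set systems in verification. The languages of \emph{deterministic} well-structured transition systems are those whose Nerode quasi-ordering is a \wqo, and nondeterministic systems accept strictly more~\cite{CKL}. Theorem~\ref{thm:wsts} is a Myhill--Nerode theorem for the nondeterministic class: the necessary condition of Geeraerts, Raskin and Van Begin~\cite{GRV} is sufficient.

\medskip
The substance of Theorem~\ref{thm:main} is (2)$\Rightarrow$(3). For countable $T$ one can take the $T_k$ finite, and the proof is a short pigeonhole argument. This case is close in spirit to Pouzet's extraction of an ordering from a non-transitive relation (see \cite{Marcone}), and it is all that Theorem~\ref{thm:wsts} needs. For uncountable $T$ the pigeonhole principle is unavailable. Nor can the given \wqo\ pieces serve as the $T_k$, as $\ssys{X}$ shows when $X$ is Rado's ordering. We refine the pieces using iterated countably directed ideals and Skolem hulls. Locating an object by a finite sequence of ordinals in nested elementary submodels is an idea familiar from Davies trees (see \cite{Soukup}). All proofs are in ZFC.

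Section~\ref{sec:trunc} proves the easy implications and the countable case, and reduces the rest to finding a suitable coloring of $T$. Section~\ref{sec:color} constructs the coloring, and Section~\ref{sec:array} shows that it works. Sections~\ref{sec:powerset} and~\ref{sec:wsts} contain the applications. The appendix bounds the order type of the representing \wqo\ when $T$ is countable.

\section{Well quasi-orderings and truncations of set systems}\label{sec:trunc}

\subsection{Conventions}
A sequence $(x_i)_i$ is \emph{bad} if $x_i\not\le x_j$ for all $i<j$. We write $\up v$ for the upper closure of $v$. We use the following standard facts~\cite{Higman}. Subsets, monotone images and finite products of \wqo s are \wqo s. In a \wqo, every upper-closed set is $\up v$ for a finite $v$, and the lower-closed sets are well-founded under inclusion. The sets $\up\{x_1,\dots,x_m\}$, ordered by $\supseteq$, form a monotone image of $X^m$. Hence, as observed in \cite{ABK},
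\begin{equation}\label{eq:sigma}
(\ssys{X},\supseteq)\text{ is a $\sigma$-\wqo\ for every \wqo\ }X.
\end{equation}

By \emph{thinning} we mean the following diagonal argument. For each $i$, suppose given a property of infinite sets of integers greater than $i$. Suppose that it passes to infinite subsets, and that every such infinite set has an infinite subset with the property. Then there is an infinite $M\subseteq\omega$ such that $\{j\in M\;;\;j>i\}$ has the $i$-th property for every $i\in M$. We restrict all indices to $M$ and renumber them.

\subsection{The easy implications}
The implication (3)$\Rightarrow$(4) of Theorem~\ref{thm:main} is trivial.

\begin{lemma}\label{lem:necessary}
In Theorem~\ref{thm:main}, (1) implies (2).
\end{lemma}

\begin{proof}
A subfamily of an \fess\ is an \fess, so $\cL$ is an \fess\ by Proposition~\ref{prop:akama}.

For $t\in T$, the set $\{A\subseteq X\;;\;t\in\op(A)\}$ is clopen, so it depends on finitely many coordinates $x^t_1,\dots,x^t_m$. Thus the truth value of $t\in\op(A)$ is a monotone Boolean function $f_t$ of the truth values of $x^t_1\in A,\dots,x^t_m\in A$. Partition $T$ into countably many classes according to $(m,f_t)$.

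Let $s,t$ be in one class, with $x^s_p\le x^t_p$ for all $p$. Then $s\in\op(A)$ implies $t\in\op(A)$ for every upper-closed $A$, so $s\preceq_\cL t$. As $X^m$ is a \wqo, so is the class.
\end{proof}

\begin{lemma}\label{lem:represent}
Let $\cS$ be as in Theorem~\ref{thm:main}~(4), and let $X=(\cS,\subseteq)$. For $L\in\cL$ put $A_L=\{S\in\cS\;;\;S\cap L\ne\emptyset\}\in\ssys{X}$. There is a continuous deformation $\op$ with $\op(A_L)=L$ for all $L\in\cL$. In particular, (4) implies (1).
\end{lemma}

\begin{proof}
For $t\in T$, write the upper-closed set $\{S\in\cS\;;\;t\in S\}$ as $\up v_t$ with $v_t$ finite. Then $\op(A)=\{t\;;\;v_t\subseteq A\}$ is a continuous deformation. We have $t\in\op(A_L)$ if and only if every $S\in\cS$ containing $t$ meets $L$. This holds if $t\in L$, and by (4) it fails if $t\notin L$.
\end{proof}

\subsection{Arrays}

\begin{definition}
Let $c:T\to\omega$. A \emph{$c$-array} of $\cL$ consists of sets $L_i\in\cL$ $(i<\omega)$ and points
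\[
z_{ij}\in L_j\setminus L_i\qquad(i<j<\omega)
\]
such that $c(z_{ij})$ depends only on $i$.
\end{definition}

\begin{lemma}\label{lem:array}
Let $T_k=\{z\in T\;;\;c(z)\le k\}$. If $\cL$ has no $c$-array, then the sets $T_k\setminus L$ $(k<\omega,\ L\in\cL)$ form a \wqo\ under inclusion.
\end{lemma}

\begin{proof}
Suppose that $(T_{k_i}\setminus L_i)_i$ is an infinite bad sequence. We may assume $k_0\le k_1\le\cdots$. For $i<j$, choose $z_{ij}$ in the $i$-th term and outside the $j$-th. Since $T_{k_i}\subseteq T_{k_j}$, we have $z_{ij}\in L_j\setminus L_i$. As $c(z_{ij})\le k_i$, thinning gives a $c$-array.
\end{proof}

\begin{corollary}\label{cor:countable}
Let $\cL$ be an \fess\ over the union of finite sets $T_0\subseteq T_1\subseteq\cdots$. Then the sets $T_k\setminus L$ $(k<\omega,\ L\in\cL)$ form a \wqo\ under inclusion.
\end{corollary}

\begin{proof}
Put $c(z)=\min\{k\;;\;z\in T_k\}$. Its fibers are finite, so a $c$-array could be thinned until $z_{ij}=t_i$ is independent of $j$. This would give \eqref{eq:elastic}. Apply Lemma~\ref{lem:array}.
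\end{proof}

For $\Singl(\omega)$, this construction essentially produces Rado's ordering. By Lemma~\ref{lem:array}, the next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:color}
If $\qo{\cL}$ is a $\sigma$-\wqo, there is $c:T\to\omega$ with the following property: if $\cL$ has a $c$-array, then $\cL$ is not an \fess.
\end{theorem}

\section{Countably directed ideals and a coloring of the universe}\label{sec:color}

In this section and the next, $T$ is the disjoint union of sets $P_n$ $(n<\omega)$, each a \wqo\ under $\preceq_\cL$.

\subsection{Ideals and hulls}

\begin{definition}
A \emph{$\sigma$-ideal} of a quasi-ordering $P$ is a nonempty lower-closed set $I$ such that every countable subset of $I$ has an upper bound in $I$. Let $P^*$ be the set of $\sigma$-ideals of $P$, ordered by inclusion.
\end{definition}

\begin{lemma}
If $P$ is a \wqo, so is $P^*$.
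\end{lemma}

\begin{proof}
Suppose that $(I_i)_i$ is an infinite bad sequence. Choose $x_{ij}\in I_i\setminus I_j$ for $i<j$, and an upper bound $x_i\in I_i$ of $\{x_{ij}\;;\;j>i\}$. For $i<j$ we have $x_i\notin I_j$, so $x_i\not\le x_j$. This is impossible in a \wqo.
\end{proof}

Define \wqo s $P_n^l$ by $P_n^0=P_n$ and $P_n^{l+1}=(P_n^l)^*$. Let $\mathbf p$ be the tuple consisting of $T$, $\cL$ and the double sequence of the quasi-orderings $P_n^l$. Choose an uncountable regular $\theta$ with $\mathbf p\in H(\theta)$, where $H(\theta)$ is the set of sets of hereditary cardinality less than $\theta$. All subsets of $P_n^l$, and all $\omega$-sequences in $P_n^l$, belong to $H(\theta)$.

Enumerate $H(\theta)$ without repetition as $(e_\xi)_{\xi<\lambda}$. Let $\lhd$ be the corresponding well-ordering, and put $\mathfrak H=(H(\theta),\in,\lhd,\mathbf p)$. For $A\subseteq\lambda$, let $\Sk(A)$ be the set of elements definable in $\mathfrak H$ with parameters from $\{e_\xi\;;\;\xi\in A\}$. Because of $\lhd$, each $\Sk(A)$ is an elementary submodel of $\mathfrak H$. Also $\Sk(\lambda)=H(\theta)$, and $\Sk(A)$ is the union of the $\Sk(A')$ over the finite $A'\subseteq A$. An ordinal is identified with the set of its predecessors.

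\begin{lemma}\label{lem:shadow}
Let $N=\Sk(A)$, $P=P_n^l$ and $u\in P$. Among the lower-closed subsets of $P$ that belong to $N$ and contain $u$, there is a least one, denoted by $\pi_N(u)$. It is a $\sigma$-ideal.
\end{lemma}

\begin{proof}
The family in question contains $P$, is closed under binary intersection and is well-founded. So it has a least member $D$.

Suppose that $D$ is not a $\sigma$-ideal. By elementarity, some sequence $(d_m)_{m<\omega}\in N$ of elements of $D$ has no upper bound in $D$. For each $m$, the set $D\setminus\up\{d_m\}$ is lower-closed, belongs to $N$ and is a proper subset of $D$. It therefore omits $u$, which means $d_m\le u$. So $u\in D$ is an upper bound, a contradiction.
\end{proof}

\subsection{Towers}
We apply Lemma~\ref{lem:shadow} repeatedly, to remove the dependence of a point on all ordinals outside a given finite set.

\begin{definition}
Let $z\in P_n$, and let $K\subseteq\lambda$ be finite. The \emph{$K$-tower} of $z$ is the sequence $u^0,\dots,u^r$, with $u^l\in P_n^l$, defined as follows. Put $u^0=z$. If $u^{l-1}\in\Sk(K)$, stop. Otherwise let $\gamma^l$ be the unique ordinal such that
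\begin{equation}\label{eq:gamma}
u^{l-1}\in\Sk\bigl(K\cup(\gamma^l+1)\bigr)\setminus\Sk(K\cup\gamma^l),
\end{equation}
and put $u^l=\pi_{\Sk(K\cup\gamma^l)}(u^{l-1})$.
\end{definition}

Since $u^l\in\Sk(K\cup\gamma^l)$, the ordinals $\gamma^l$ strictly decrease, and the construction does stop. We call $r$ the \emph{height} and $u^r\in\Sk(K)$ the \emph{root} of the tower. Put $\Gamma(z,K)=\{\gamma^1,\dots,\gamma^r\}$. By \eqref{eq:gamma}, this set is disjoint from $K$. We have $u^{l-1}\in u^l$ for $1\le l\le r$. Moreover, for $0\le l\le r$ and $\beta\le\lambda$,
\begin{equation}\label{eq:inhull}
u^l\in\Sk(K\cup\beta)\qquad\text{if $l=r$ or $\gamma^{l+1}<\beta$.}
\end{equation}

The appropriate $K$ will become known only when an array is given. The next lemma lets us prepare for all choices in advance.

\begin{lemma}\label{lem:support}
For every $z\in T$ there is a finite set $a(z)\subseteq\lambda$ such that $\Gamma(z,K)\subseteq a(z)$ for all $K\subseteq a(z)$.
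\end{lemma}

\begin{proof}
We first show that if $\gamma\in\Gamma(z,K)$ and $K'=\{\xi\in K\;;\;\xi>\gamma\}$, then $\gamma\in\Gamma(z,K')$. Let $\gamma=\gamma^l$. As $\gamma\notin K$, we have $K\cup\beta=K'\cup\beta$ for all $\beta\ge\gamma$. So the hulls in \eqref{eq:gamma} for the first $l$ steps do not change when $K$ is replaced by $K'$. By induction, the two towers have the same first $l$ steps.

Now define $\alpha_1>\alpha_2>\cdots$ as follows. Given $A_p=\{\alpha_1,\dots,\alpha_p\}$, where $p\ge0$, let $\alpha_{p+1}$ be the largest element of the finite set $\bigcup_{K\subseteq A_p}\Gamma(z,K)$ that is below all elements of $A_p$. Stop when there is no such element, and let $a(z)$ be the last $A_p$.

Let $K\subseteq a(z)$ and $\gamma\in\Gamma(z,K)$. The elements of $a(z)$ greater than $\gamma$ form some $A_p$. By the first paragraph, $\gamma\in\Gamma(z,K\cap A_p)$. Hence $\alpha_{p+1}$ exists and is at least $\gamma$. By the choice of $p$, it equals $\gamma$.
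\end{proof}

\begin{definition}\label{def:color}
Let $z\in P_n$ and $a(z)=\{\alpha_1>\dots>\alpha_m\}$. We call $p$ the \emph{position} of $\alpha_p$. For $J\subseteq\{1,\dots,m\}$, put $K_J=\{\alpha_p\;;\;p\in J\}$. The \emph{color} $c(z)$ consists of $n$, $m$ and, for each $J$,
\begin{enumerate}
\item the set of positions of $\Gamma(z,K_J)$ in $a(z)$, and
\item a formula that defines the root of the $K_J$-tower of $z$ in $\mathfrak H$ from the parameters $(e_{\alpha_p})_{p\in J}$.
\end{enumerate}
There are countably many colors, so we regard $c$ as a map to $\omega$.
\end{definition}

\section{From arrays to infinite elasticity}\label{sec:array}

We prove Theorem~\ref{thm:color} for the coloring of Definition~\ref{def:color}. Let $(L_i)_i$, $(z_{ij})_{i<j}$ be a $c$-array. We shall replace each row $(z_{ij})_{j>i}$ by a single point $t_i$. To do so, we give the points of the row towers with a common root. We then descend from that root again, choosing at each level an element large enough for all $j$ at once.

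\subsection{Towers with a common root}
Every infinite sequence of ordinals has a constant or a strictly increasing infinite subsequence. By thinning, we may assume that, for each $i$ and each position $p$, the ordinal at position $p$ of $a(z_{ij})$ is constant or strictly increasing in $j>i$. Let $C_i$ be the finite set of values of the constant sequences.

Thinning again, we may assume that $C_i\cap C_j$ is the same set $K_i$ for all $j>i$. For $i<j<k$ we have $K_i\subseteq C_j\cap C_k=K_j$. Thus
\begin{equation}\label{eq:delta}
K_i\subseteq K_j\quad\text{and}\quad(C_i\setminus K_i)\cap C_j=\emptyset\qquad(i<j).
\end{equation}

Fix $i$. The points $z_{ij}$ $(j>i)$ have the same color, and so lie in the same piece $P_{n_i}$. The set $K_i$ occupies the same positions in all the sets $a(z_{ij})$. Therefore the $K_i$-towers of these points have the same height $r_i$. They also have the same root $b_i$, since their roots are defined by one formula from the same parameters. Write the $K_i$-tower of $z_{ij}$ and its ordinals as
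\[
z_{ij}=u_{ij}^0\in u_{ij}^1\in\dots\in u_{ij}^{r_i}=b_i,\qquad
\gamma_{ij}^1>\dots>\gamma_{ij}^{r_i}.
\]

Call $(i,l)$ a \emph{step} if $1\le l\le r_i$. The position of $\gamma^l_{ij}$ in $a(z_{ij})$ does not depend on $j$. So the sequence $(\gamma_{ij}^l)_{j>i}$ is either strictly increasing, or constant with value in $C_i\setminus K_i$. We call the step \emph{moving} in the first case and \emph{fixed} in the second. Put $\delta(i,l)=\sup_{j>i}\gamma_{ij}^l$.

\subsection{A well-ordering of the steps}
Let $W$ be the set of steps. Order it by $\sqsubset$, applying the following criteria in turn: smaller $\delta(i,l)$ first; moving before fixed; smaller $i$ first; larger $l$ first. Since each $i$ has finitely many steps, $\sqsubset$ is a well-ordering.

\begin{lemma}\label{lem:steps}
\begin{enumerate}
\item $(i,l+1)\sqsubset(i,l)$ for $1\le l<r_i$.
\item For every $j$ there is $k>j$ such that $\gamma_{ij}^l<\gamma_{jk}^m$ whenever $i<j$ and $(i,l)\sqsubset(j,m)$.
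\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\gamma_{ij}^{l+1}<\gamma_{ij}^l\le\delta(i,l)$ for all $j>i$. So $\delta(i,l+1)\le\delta(i,l)$, and equality is possible only if $(i,l+1)$ is moving. In either case $(i,l+1)$ comes first.

(2) Let $i<j$ and $(i,l)\sqsubset(j,m)$. Then $\gamma_{ij}^l\le\delta(i,l)\le\delta(j,m)$. Suppose that both are equalities. The first forces $(i,l)$ to be fixed, and then the second forces $(j,m)$ to be fixed. The common value lies in $(C_i\setminus K_i)\cap C_j$, contrary to \eqref{eq:delta}.

Hence $\gamma_{ij}^l<\delta(j,m)$, and so $\gamma_{ij}^l<\gamma_{jk}^m$ for all large $k$. For a given $j$ there are only finitely many pairs of steps to consider.
\end{proof}

\subsection{Lifting elasticity to the roots}
Let $W_j$ be the finite set of steps $(i,l)$ with $i\le j$. For an initial segment $V$ of $W_j$ and $i\le j$, let $\ell_i(V)$ be the number of steps $(i,l)$ outside $V$. We use the same notation for initial segments of $W$. By Lemma~\ref{lem:steps}~(1), a step $(i,l)$ belongs to $V$ exactly when $l>\ell_i(V)$.

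We define relations
\[
\Phi_{j,V}\subseteq\prod_{i\le j}P_{n_i}^{\ell_i(V)}
\]
by downward induction on the initial segment $V$ of $W_j$. For $V=W_j$, all arguments are points of $T$, and we put
\[
\Phi_{j,W_j}(x_0,\dots,x_j)\iff
\exists L\in\cL\ \bigl(x_0,\dots,x_{j-1}\in L\text{ and }x_j\notin L\bigr).
\]
Otherwise, let $(i,l)$ be the first step of $W_j\setminus V$, so that $l=\ell_i(V)$. With $V'=V\cup\{(i,l)\}$, put
\begin{equation}\label{eq:phi}
\Phi_{j,V}(x_0,\dots,x_j)\iff
\begin{cases}
\exists y\in x_i\ \ \Phi_{j,V'}(x_0,\dots,x_{i-1},y,x_{i+1},\dots,x_j)&(i<j),\\
\forall y\in x_j\ \ \Phi_{j,V'}(x_0,\dots,x_{j-1},y)&(i=j).
\end{cases}
\end{equation}

The members of $\cL$ are upper-closed for $\preceq_\cL$. It follows by induction that $\Phi_{j,V}$ is \emph{upper-closed in each of $x_0,\dots,x_{j-1}$ and lower-closed in $x_j$}.

Each single relation $\Phi_{j,V}$ is definable in $\mathfrak H$ without parameters. Indeed, the array enters its definition only through finitely many integers and the order of finitely many quantifiers.

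\begin{lemma}\label{lem:roots}
$\Phi_{j,\emptyset}(b_0,\dots,b_j)$ holds for every $j$.
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:steps}~(2). Put $w_i^l=u_{ij}^l$ for $i<j$, and $w_j^l=u_{jk}^l$. We prove
\[
\Phi_{j,V}\bigl(w_0^{\ell_0(V)},\dots,w_j^{\ell_j(V)}\bigr)
\]
by downward induction on $V$. The case $V=\emptyset$ is the lemma.

For $V=W_j$, the set $L_j$ is a witness: it contains $z_{ij}$ for $i<j$ and omits $z_{jk}$.

Assume the assertion for $V'$, obtained by adding the next step to $V$. If this step is $(i,l)$ with $i<j$, then $w_i^{l-1}\in w_i^l$ is a witness for \eqref{eq:phi}.

Suppose that the step is $(j,m)$, and put $N=\Sk(K_j\cup\gamma_{jk}^m)$. Let $i<j$ and $l=\ell_i(V)$. Either $l=r_i$, or $(i,l+1)\in V$. In the latter case $(i,l+1)\sqsubset(j,m)$, so $\gamma_{ij}^{l+1}<\gamma_{jk}^m$. In both cases, \eqref{eq:inhull} and \eqref{eq:delta} give
\[
w_i^l\in\Sk(K_i\cup\gamma_{jk}^m)\subseteq N.
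\]
Consequently the set
\[
D=\bigl\{y\in P_{n_j}^{m-1}\;;\;
\Phi_{j,V'}\bigl(w_0^{\ell_0(V)},\dots,w_{j-1}^{\ell_{j-1}(V)},y\bigr)\bigr\}
\]
belongs to $N$. It is lower-closed, and it contains $w_j^{m-1}$ by the induction hypothesis. Hence $D\supseteq\pi_N(w_j^{m-1})=w_j^m$, which is what \eqref{eq:phi} requires.
\end{proof}

\subsection{Descending from the roots}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Put $x_i^{r_i}=b_i$ for all $i$. By transfinite recursion along $(W,\sqsubset)$, we choose at the step $(i,l)$ an element $x_i^{l-1}\in x_i^l$. By Lemma~\ref{lem:steps}~(1), the $\sigma$-ideal $x_i^l\in P_{n_i}^l$ is already defined at that moment. When the steps of an initial segment $V$ of $W$ have been carried out, we require
\begin{equation}\label{eq:invariant}
\Phi_{j,V\cap W_j}\bigl(x_0^{\ell_0(V)},\dots,x_j^{\ell_j(V)}\bigr)\qquad\text{for all }j<\omega.
\end{equation}
This holds initially by Lemma~\ref{lem:roots}. It persists at limit stages because each $W_j$ is finite.

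Suppose that \eqref{eq:invariant} holds and that the next step is $(i,l)$. The requirements with $j<i$ are unaffected. By \eqref{eq:phi}, the requirement with $j=i$ is preserved by every choice of an element of $x_i^l$. For each $j>i$, again by \eqref{eq:phi}, some choice $y_j\in x_i^l$ preserves the $j$-th requirement. Let $x_i^{l-1}$ be an upper bound of all the $y_j$ in the $\sigma$-ideal $x_i^l$. The relations with $j>i$ are upper-closed in the $i$-th argument, so this choice preserves all requirements.

At the end, put $t_i=x_i^0\in T$. For $V=W$, condition \eqref{eq:invariant} says that for every $j$ some member of $\cL$ contains $t_0,\dots,t_{j-1}$ and omits $t_j$. So $\cL$ is not an \fess.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Powerset orderings and Noetherian spaces}\label{sec:powerset}

\subsection{Suborderings of powerset orderings}
The \emph{powerset ordering} of a quasi-ordering $X$ is defined on $P(X)$ by $v\pow v'\iff\up v\supseteq\up v'$. After identifying equivalent elements, it is $(\ssys{X},\supseteq)$. By an \emph{embedding} we mean a map that preserves and reflects the ordering.

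\begin{theorem}\label{thm:powerset}
A quasi-ordering $Q$ embeds into the powerset ordering of some \wqo\ if and only if
\begin{enumerate}
\item[(a)] $Q$ is a $\sigma$-\wqo, and
\item[(b)] there are no infinite sequences $(p_i)_i$, $(q_i)_i$ in $Q$ such that $p_i\not\le q_i$ for all $i$ and $p_j\le q_i$ for all $i<j$.
\end{enumerate}
In particular, a meet-semilattice so embeds if and only if it is a well-founded $\sigma$-\wqo.
\end{theorem}

\begin{proof}
In a meet-semilattice, (b) is equivalent to well-foundedness. Indeed, sequences as in (b) make $q_0\wedge\dots\wedge q_j$ strictly decreasing. Conversely, a strictly decreasing sequence $(p_i)_i$ violates (b) with $q_i=p_{i+1}$.

For a \wqo\ $X$, the lattice $(\ssys{X},\supseteq)$ is well-founded and satisfies \eqref{eq:sigma}. So (a) and (b) are necessary.

Assume (a) and (b), and let $\cL=\{\up\{p\}\;;\;p\in Q\}$. Then $\qo{\cL}=Q$, and (b) says that $\cL$ is an \fess. By Theorem~\ref{thm:main}, Lemma~\ref{lem:represent} applies. The map $L\mapsto A_L$ preserves inclusion, and it reflects inclusion because $\op(A_L)=L$. So $p\mapsto A_{\up\{p\}}$ embeds $Q$ into $(\ssys{X},\supseteq)$.
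\end{proof}

\begin{example}
Condition (a) implies that all antichains are countable, but ZFC does not prove the theorem with this weaker condition. Let $Q$ be a Suslin tree. Given sequences as in (b), the $p_j$ with $j\ge1$ lie in the well-ordered set below $q_0$. Then $p_i\le p_j\le q_i$ for some $i<j$, a contradiction. So (b) holds. But (a) fails, because an uncountable well partial ordering contains an uncountable chain by the Erd\H{o}s--Dushnik--Miller theorem.
\end{example}

Theorem~\ref{thm:powerset} also tells us what happens when continuity is dropped from Theorem~\ref{thm:main}.

\begin{corollary}
A set system $\cL$ is contained in $\op[\ssys{X}]$ for some \wqo\ $X$ and some deformation $\op$ if and only if $(\cL,\supseteq)$ is a $\sigma$-\wqo.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:sigma}. Conversely, partition $(\cL,\supseteq)$ into countably many \wqo s, and let $Q$ be their disjoint sum, with different pieces incomparable. Given sequences as in (b), the $p_j$ with $j\ge1$ would lie in the piece of $q_0$, so that $p_i\le p_j\le q_i$ for some $i<j$. Hence (b) holds, and there is an embedding $h:Q\to(\ssys{X},\supseteq)$ with $X$ a \wqo. The deformation $\op(A)=\bigcup\{L\in\cL\;;\;h(L)\subseteq A\}$ satisfies $\op(h(L))=L$.
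\end{proof}

\subsection{Noetherian spaces}
A topological space is \emph{Noetherian} if it has no infinite strictly increasing sequence of open sets. A \emph{network} is a family of subsets, not necessarily open, such that every open set is a union of members of the family. Here bases, subbases and networks are ordered by $\supseteq$. The \emph{ideal completion} of a \wqo\ $X$ is the space of its nonempty directed lower-closed subsets, with basic open sets $\{I\;;\;x\in I\}$ for $x\in X$.

\begin{theorem}\label{thm:space}
A space $Y$ has a network that is a \wqo\ if and only if $Y$ is Noetherian and has a subbase that is a $\sigma$-\wqo.

Every second countable Noetherian space has a countable base that is a \wqo. If the space is $T_0$, it is homeomorphic to a subspace of the ideal completion of a countable \wqo.
\end{theorem}

\begin{proof}
Let the network $X$ be a \wqo. The map $U\mapsto\{B\in X\;;\;B\subseteq U\}$ embeds the open sets into $\ssys{X}$. So $Y$ is Noetherian, and its open sets form a $\sigma$-\wqo\ by \eqref{eq:sigma}.

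Conversely, let $T$ be the base of finite intersections of members of the given subbase. It is a countable union of monotone images of finite products of \wqo s. Consider the set system $\cL$ of the sets $L_y=\{U\in T\;;\;y\notin U\}$ for $y\in Y$. Since $U\supseteq U'$ implies $U\preceq_\cL U'$, the ordering $\qo{\cL}$ is a $\sigma$-\wqo. Sequences as in \eqref{eq:elastic} would give $y_j\in U_j\setminus\bigcup_{i<j}U_i$ for all $j$, so $\cL$ is an \fess.

Take $\cS$ as in Theorem~\ref{thm:main}~(4). The sets $\bigcap S$ $(S\in\cS)$, with $\bigcap\emptyset=Y$, form a \wqo. If $y\in U\in T$, there is $S\in\cS$ with $U\in S\subseteq T\setminus L_y$, and then $y\in\bigcap S\subseteq U$. So these sets form a network.

If $Y$ is second countable, take $T$ countable. By Corollary~\ref{cor:countable}, the members of $\cS$ can be chosen finite. The network is then a countable base $X$. The map $y\mapsto\{B\in X\;;\;y\in B\}$ goes into the ideal completion of $X$ and pulls $\{I\;;\;B\in I\}$ back to $B$. It is injective if $Y$ is $T_0$.
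\end{proof}

\begin{example}
In the first assertion, ``network'' cannot be replaced by ``base''. Let $Y$ be the disjoint union of the ordinals $\omega_m$ $(1\le m<\omega)$ and one further point $\infty$. Its proper closed sets are the finite unions of proper initial segments of the $\omega_m$. We identify them with finitely supported sequences $(\xi_m)_m$, where $\xi_m<\omega_m$. The space is Noetherian, and its open sets form a $\sigma$-\wqo.

Given a base, the complements of its members containing $\infty$ form a cofinal family $\mathcal C$ of such sequences. By regularity of $\omega_m$, some $\mathcal C_m\subseteq\mathcal C$ is unbounded in the $m$-th coordinate and constant in all earlier ones. Choose $C_m\in\mathcal C_m$ whose $m$-th coordinate exceeds the constant $m$-th coordinates of all $\mathcal C_j$ with $j>m$. Then $C_m\not\subseteq C_j$ for $m<j$, so the base is not a \wqo.
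\end{example}

\section{Languages of well-structured transition systems}\label{sec:wsts}

Let $\Sigma$ be a finite alphabet. Following \cite{CKL}, a \emph{well-structured transition system} (\wsts) consists of a \wqo\ of states, a set of initial states, an upper-closed set of final states, and transitions $p\xrightarrow{a}p'$ $(a\in\Sigma)$. It is required that, if $p\xrightarrow{a}p'$ and $p\le q$, then $q\xrightarrow{a}q'$ for some $q'\ge p'$. Infinite branching and infinitely many initial states are allowed.

A state \emph{accepts} the words that label a path from it to a final state. The language of the system is the set of words accepted by some initial state. For $M\subseteq\Sigma^*$ and $u\in\Sigma^*$, the \emph{residual} $u^{-1}M$ is $\{v\;;\;uv\in M\}$.

\begin{theorem}\label{thm:wsts}
For $M\subseteq\Sigma^*$, the following are equivalent.
\begin{enumerate}
\item $M$ is the language of a \wsts.
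\item Whenever $u_iv_i\in M$ for all $i<\omega$, there are $i<j$ with $u_jv_i\in M$.
\item The residuals of $\Sigma^*\setminus M$ form an \fess.
\item The finite sets $\Sigma^{\le k}\cap u^{-1}M$ $(k<\omega,\ u\in\Sigma^*)$ form a \wqo\ under inclusion.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2) is the pumping lemma of \cite{GRV}, whose proof we recall. Let $q_i$ be the state after $u_i$ in an accepting run on $u_iv_i$. There are $i<j$ with $q_i\le q_j$, and then $q_j$ accepts $v_i$.

Condition (3) restates (2): take $t_i=v_i$ and $L_i=u_i^{-1}(\Sigma^*\setminus M)$ in \eqref{eq:elastic}. The implication (3)$\Rightarrow$(4) is Corollary~\ref{cor:countable} with $T_k=\Sigma^{\le k}$.

(4)$\Rightarrow$(1). Take the sets in (4) as states. A state $S$ is initial if $S\subseteq M$, and final if it contains the empty word. Put $S\xrightarrow{a}S'$ if $aS'\subseteq S$. A larger state has all the transitions of a smaller one, so this is a \wsts.

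By induction on the length of words, each state $S$ accepts only members of $S$. It also accepts all of them. Indeed, if $av\in S=\Sigma^{\le k}\cap u^{-1}M$, then $S\xrightarrow{a}\Sigma^{\le k-1}\cap(ua)^{-1}M$, and the latter state contains $v$. Since every $\Sigma^{\le k}\cap M$ is initial, the language is $M$.
\end{proof}

A \emph{Noetherian transition system}~\cite{GL07,GL10} has a Noetherian space of states, a set of initial states and an open set of final states. For each letter $a$, the $a$-predecessors of an open set must form an open set. Every \wsts\ is such a system, with the upper-closed sets as open sets.

\begin{corollary}\label{cor:noeth}
Noetherian transition systems and \wsts s accept the same languages.
\end{corollary}

\begin{proof}
Let $M$ be the language of a Noetherian transition system, and let $u_iv_i\in M$ for all $i$. The set $U_i$ of states accepting $v_i$ is open. It contains a state $q_i$ reached by $u_i$ from an initial state. For some $j$ we have $U_j\subseteq\bigcup_{i<j}U_i$. Then $q_j\in U_i$ for some $i<j$, so $u_jv_i\in M$. Apply Theorem~\ref{thm:wsts}.
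\end{proof}

The closest earlier result is \cite[Proposition~4.5]{CKL}, which reaches the same conclusion for the converging transition systems defined there over completely distributive lattices. Corollary~\ref{cor:noeth} applies, for instance, to the Zariski topology over any field. If the letters act on a finite-dimensional vector space by polynomial maps, then the words that move a given vector off a given hypersurface form a \wsts\ language.

\appendix
\section{Order type of the representing quasi-ordering}

In \cite{Akama1,Akama2}, $\dim\cL$ is the rank of the tree of sequences $\langle\langle t_0,L_1\rangle,\dots,\langle t_{m-1},L_m\rangle\rangle$ such that $t_0,\dots,t_{j-1}\in L_j\in\cL$ for $1\le j\le m$, and $t_j\notin L_j$ for $1\le j<m$. We use two facts about the maximal order type~\cite{dJP}. First, $\otp(X)$ is the supremum of $\otp(X\setminus\up\{x\})+1$ over $x\in X$. Second, the maximal order type of a union of finitely many subsets is at most the natural sum of their maximal order types.

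\begin{proposition}
For an \fess\ $\cL$ over a countable set, the \wqo\ in Theorem~\ref{thm:main}~(1) can be chosen countable, with $\otp(X)\le\omega^{\dim\cL+1}$. For $\cL=\Singl(\omega)$, this bound is optimal.
\end{proposition}

\begin{proof}
Take finite sets $T_k$ as in Corollary~\ref{cor:countable}. For $\cM\subseteq\cL$, put $X(\cM)=\{T_k\setminus L\;;\;k<\omega,\ L\in\cM\}$. Let $d(\cM)$ be the rank of the tree of finite sequences of pairs $(L_j,t_j)\in\cM\times T$ satisfying \eqref{eq:elastic}. Deleting the first set and the last point of a nonempty such sequence shows that $d(\cL)\le\dim\cL+1$. By Lemma~\ref{lem:represent}, it suffices to prove $\otp(X(\cM))\le\omega^{d(\cM)}$. We use induction on $d(\cM)$.

If $d(\cM)=0$, then $X(\cM)\subseteq\{\emptyset\}$. Otherwise let $S=T_k\setminus L$ with $L\in\cM$. For $t\in S$, put $\cM_t=\{L'\in\cM\;;\;t\in L'\}$. Prefixing $(L,t)$ to sequences shows that $d(\cM_t)<d(\cM)$.

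Suppose that $S\not\subseteq T_{k'}\setminus L'$, where $L'\in\cM$. Then $k'<k$, or $L'\in\cM_t$ for some $t\in S$. So $X(\cM)\setminus\up\{S\}$ is covered by a finite set and the finitely many $X(\cM_t)$. By induction, its maximal order type is less than $\omega^{d(\cM)}$, as required.

Finally, $\dim\Singl(\omega)=1$. If $\Singl(\omega)\subseteq\op[\ssys{X}]$, then $\ssys{X}$ has an infinite antichain. So the \wqo\ $X$ contains a copy of Rado's ordering (see \cite{Jancar}). This is the ordering of the pairs $i<j<\omega$ in which $(i,j)\le(k,l)$ if either $i=k$ and $j\le l$, or $j<k$. The lexicographic ordering extends it and has type $\omega^2$. Hence $\otp(X)\ge\omega^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK} U.~Abraham, R.~Bonnet and W.~Kubi\'s, \emph{Poset algebras over well quasi-ordered posets}, Algebra Universalis \textbf{58} (2008). Cited from arXiv:math/0702585.

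\bibitem{Akama1} Y.~Akama, \emph{Set systems: order types, continuous nondeterministic deformations, and quasi-orders}, Theoret. Comput. Sci. \textbf{412} (2011). arXiv:1106.5294.

\bibitem{Akama2} Y.~Akama, \emph{A new order theory of set systems and better quasi-orderings}, arXiv:1112.2801.

\bibitem{CKL} W.~Czerwi\'nski, E.~Keskin, S.~Lasota, R.~Meyer, S.~Muskalla, K.~Narayan Kumar and P.~Saivasan, \emph{Separability and non-determinizability of WSTS}, arXiv:2305.02736.

\bibitem{dJP} D.~H.~J. de Jongh and R.~Parikh, \emph{Well-partial orderings and hierarchies}, Indag. Math. \textbf{39} (1977), 195--207.

\bibitem{FGL} A.~Finkel and J.~Goubault-Larrecq, \emph{Forward analysis for WSTS, part I: completions}, Proc. STACS 2009.

\bibitem{GRV} G.~Geeraerts, J.-F. Raskin and L.~Van Begin, \emph{Well-structured languages}, Acta Inform. \textbf{44} (2007), 249--288.

\bibitem{GL07} J.~Goubault-Larrecq, \emph{On Noetherian spaces}, Proc. LICS 2007.

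\bibitem{GL10} J.~Goubault-Larrecq, \emph{Noetherian spaces in verification}, Proc. ICALP 2010.

\bibitem{Higman} G.~Higman, \emph{Ordering by divisibility in abstract algebras}, Proc. London Math. Soc. (3) \textbf{2} (1952), 326--336.

\bibitem{Jancar} P.~Jan\v{c}ar, \emph{A note on well quasi-orderings for powersets}, Inform. Process. Lett. \textbf{72} (1999), 155--160.

\bibitem{Marcone} A.~Marcone, \emph{Foundations of BQO theory}, Trans. Amer. Math. Soc. \textbf{345} (1994), 641--660.

\bibitem{MSW} T.~Motoki, T.~Shinohara and K.~Wright, \emph{The correct definition of finite elasticity: corrigendum to identification of unions}, Proc. COLT 1991.

\bibitem{Rado} R.~Rado, \emph{Partial well-ordering of sets of vectors}, Mathematika \textbf{1} (1954), 89--95.

\bibitem{Soukup} D.~T. Soukup and L.~Soukup, \emph{Infinite combinatorics plain and simple}, J. Symb. Log. \textbf{83} (2018), 1247--1281.

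\bibitem{Wright} K.~Wright, \emph{Identification of unions of languages drawn from an identifiable class}, Proc. COLT 1989.

\end{thebibliography}

\end{document}
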